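\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}[1]{|#1|_{\mathbb{T}}}
\title{How many elementary chirps are needed to fit an ordinary chirp?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential least squares method fits a signal by elementary chirps $e^{i\beta t^2}$, one at a time. We determine how many steps it needs when the $N$ observations consist of a fixed number of ordinary linear chirps or sinusoids in noise. For typical frequencies the threshold is $m_N=N^{1/2}(\log N)^{1/4}$. With $o(m_N)$ components the fitted signal tends to zero. When the number of components is large compared with $m_N$, and is $o(N/\log N)$, the fit is a consistent estimator of the signal. The lower bound holds for every fit whose amplitudes have bounded total power. For typical frequency rates, adding sinusoids to the model leaves the threshold unchanged. At certain rational frequencies the number of steps needed is of order $N$. The logarithm in $m_N$ comes from the average density of the squares modulo an integer.
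\end{abstract}

\noindent\textit{\textbf{Index Terms-}} Elementary chirp model, sequential least squares, model misspecification, matching pursuit, Weyl sums.

\section{Introduction}

Write $e(x)=e^{2\pi ix}$, and suppose that we observe
\begin{equation}\label{data}
y(t)=s(t)+\epsilon(t),\qquad s(t)=\sum_{j=1}^{p}a_j(t/N)\,e(\omega_jt+\gamma_jt^2),\qquad t=1,\dots,N.
\end{equation}
The signal $s$ is a sum of $p$ linear chirps with envelopes $a_j$, frequencies $\omega_j$ and frequency rates $\gamma_j$, and $\epsilon$ is noise. We fit these data by the elementary chirp model
\begin{equation}\label{model}
\sum_{j=1}^{m}A_j\,e(\beta_jt^2),
\end{equation}
which has no linear phase terms.

Mittal, Grover, Kundu and Mitra \cite{mittal} studied estimation in \eqref{model} when the model is correct and $m$ is fixed. They recommended a sequential method, and applied it to a bat recording of length $400$, for which they used $85$ components. This application raises a question that the fixed $m$ theory does not address. The instantaneous frequency of an elementary chirp vanishes at $t=0$, and a recorded sweep has no reason to share that property. Even shifting the clock by one sample turns $e(\beta t^2)$ into a multiple of $e(2\beta t+\beta t^2)$. How many elementary chirps does it then take to fit one ordinary chirp? The same question applies to the chirp-like model of Grover, Kundu and Mitra \cite{chirplike}, a sum of sinusoids and elementary chirps offered as an alternative to the chirp model.

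The closest earlier results concern the first step of the method, which is governed by $\max_\beta|\sum_{t\le N}e(\omega t+\beta t^2)|$. This maximum is at least of order $N^{3/4}$ on a set of frequencies of measure bounded below; see Moyua and Vega \cite{moyua}. Barron \cite{barron} bounded its $L^4$ norm in $\omega$ by $N^{3/4+\varepsilon}$, and Baker \cite{baker} found the order of its $L^p$ norms. Brandes, Parsell, Poulias, Shakan and Vaughan \cite{brandes} obtained the exponent $3/4$ along oblique lines. Such estimates show that about $N^{1/2}$ steps are necessary. They give no upper bound, since they say nothing about the later residuals, and we know of no earlier upper bound better than the trivial $O(N)$. The opposite problem, of writing an elementary chirp in terms of sinusoids, is studied in \cite{wang}.

We prove that the right order for typical frequencies is
\[
m_N=N^{1/2}(\log N)^{1/4}.
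\]
Far below this order the method recovers none of the signal, and far above it the method recovers all of it. In particular, the bound suggested by the Weyl sum estimates is not attained. The upper bound comes from an explicit approximation built from many rational approximations to $\omega$. The lower bound comes from an explicit test signal, which is close to the chirp but has a lower periodogram-type peak. Testing against such a signal is the usual dual certificate method of sparse recovery, as in Cand\`es and Fernandez-Granda \cite{candes}; the work here lies in its construction. To pass from approximation to the sequential method we use the theory of matching pursuit of Jones \cite{jones}, Mallat and Zhang \cite{mallat} and DeVore and Temlyakov \cite{devore}.

Section \ref{one} contains the two approximation theorems for a single chirp. Section \ref{multi} gives the threshold for the data \eqref{data}, together with results on the chirp-like model and on rational frequencies. Section \ref{concl} concludes, and the proofs are in Appendices A and B.

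\section{One-Component Chirp Signal}\label{one}

\subsection{Two norms}

Put $e_\omega(t)=e(\omega t)$ and $\chi_\beta(t)=e(\beta t^2)$. For a function $a$ on $[0,1]$ put $a_N(t)=a(t/N)$. Signals are vectors indexed by $t=1,\dots,N$, with
\[
\langle f,g\rangle=\frac1N\sum_{t=1}^Nf(t)\overline{g(t)},\qquad \|f\|^2=\langle f,f\rangle .
\]
The elementary chirps span $\mathbb C^N$, so we may define the norms
\[
\|f\|_{\A}=\inf\Big\{\sum_j|A_j|:\ f=\sum_jA_j\chi_{\beta_j}\Big\},\qquad
\|g\|_*=\max_\beta|\langle g,\chi_\beta\rangle| .
\]
Thus $N\|g\|_*^2$ is the highest peak of the periodogram-type function of $g$ used in \cite{mittal}. We have
\[
|\langle g,f\rangle|\le\|g\|_*\|f\|_{\A},\qquad \|fg\|_{\A}\le\|f\|_{\A}\|g\|_{\A}.
\]
All three norms are unchanged on multiplication by $\chi_\gamma$. It is therefore enough to treat a chirp with frequency rate zero.

\subsection{Approximation by elementary chirps}

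In the next two theorems, $a$ is a bounded, piecewise continuous, complex function on $[0,1]$.

\begin{theorem}\label{upper}
For each $\eta>0$ there is $C=C(a,\eta)$ with the following property. If $N$ is large, then for every $\omega\in[0,1)$ outside a set of measure at most $\eta$ there is a signal $F$ such that
\[
\|a_Ne_\omega-F\|\le\eta,\qquad \|F\|_{\A}^2\le C\,m_N .
\]
\end{theorem}
\textit{Proof.} See subsection A.2.

\begin{theorem}\label{lower}
For each $\eta>0$ there is $C=C(a,\eta)$ with the following property. If $N$ is large, then for every $\omega\in[0,1)$ outside a set of measure at most $\eta$ there is a signal $g$ such that
\[
\|a_Ne_\omega-g\|\le\eta,\qquad \|g\|_*^2\le C/m_N .
\]
\end{theorem}
\textit{Proof.} See subsection A.3.\\

When $a$ is not zero almost everywhere and $\eta$ is small, the inequality $|\langle g,F\rangle|\le\|g\|_*\|F\|_{\A}$ shows that each theorem is sharp because of the other.

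Here is an informal account of the scale $m_N$. Take a fraction $h/q$ within $1/N$ of $\omega$, with $q$ odd and squarefree. The sinusoid $e(ht/q)$ is not a function of $t^2$ modulo $q$. However, the sum of $e(uht/q)$ over the $k(q)$ solutions of $u^2\equiv1\pmod q$ is such a function, and its $\A$-norm is about $\sqrt q$. The wanted frequency carries a share $1/k(q)$ of the energy of this sum. There are about $Q^2/N$ usable fractions with $q\le Q$, and the average of $1/k(q)$ is of order $(\log Q)^{-1/2}$. The shares add up to order one exactly when $Q$ is of order $m_N$.

\section{Multiple-Component Chirp Signal}\label{multi}

We return to \eqref{data}, under the following assumptions.

\begin{assumption}\label{noise}
The $\epsilon(t)$ are i.i.d.\ complex random variables with mean zero, $\E|\epsilon(t)|^2=\sigma^2\ge0$ and a finite fourth moment.
\end{assumption}

\begin{assumption}\label{signal}
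The number $p$ and the envelopes $a_j$ are fixed, and each $a_j$ is bounded and piecewise continuous. Each $\omega_j$ is a random variable with a fixed density on $[0,1)$. The real numbers $\gamma_j$ are arbitrary, and may depend on $N$ and on the frequencies.
\end{assumption}

The frequencies need not be independent. So Assumption \ref{signal} covers sinusoids, harmonics of one sweep, and sweeps that start or stop during the record.

\subsection{Sequential Least Squares Estimators}

Start with $y_0=y$, and repeat two steps for $j=1,2,\dots$.\\

\noindent\textbf{Step 1:} Let $\hat\beta_j$ maximize $|\langle y_{j-1},\chi_\beta\rangle|$, and put $\hat A_j=\langle y_{j-1},\chi_{\hat\beta_j}\rangle$.\\

\noindent\textbf{Step 2:} Put $y_j=y_{j-1}-\hat A_j\chi_{\hat\beta_j}$.\\

\noindent This is the sequential approximate least squares method of \cite{mittal}. Since $\|\chi_\beta\|=1$, it is also the sequential least squares method with unrestricted amplitudes. The fitted signal is $\hat s_m=y-y_m$, and the residual sum of squares is $N\|y_m\|^2$. From $\|y_j\|^2=\|y_{j-1}\|^2-|\hat A_j|^2$ we get
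\begin{equation}\label{energy}
\sum_{j\le m}|\hat A_j|^2\le\|y\|^2,\qquad \|\hat s_m\|_{\A}\le\sqrt m\,\|y\| .
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{noise} and \ref{signal} hold, and let $m=m(N)$. The following limits hold in probability as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $m/m_N\to0$, then $\|\hat s_m\|\to0$ and $\|y\|^2-\|y_m\|^2\to0$.
\item[(b)] If $m/m_N\to\infty$ and $m=o(N/\log N)$, then $\|\hat s_m-s\|\to0$ and $\|y_m\|^2\to\sigma^2$. The upper restriction on $m$ is not needed when $\sigma=0$.
\item[(c)] If $m/m_N\to0$ and $M$ is fixed, then $\|s\|^2-\inf_f\|s-f\|^2\to0$. Here $f$ runs over all signals \eqref{model} with $\sum_j|A_j|^2\le M$.
\end{enumerate}
\end{theorem}
\textit{Proof.} See subsection B.2.\\

Part (c) shows that the failure below $m_N$ is not caused by the greedy choice of rates. It affects every method that keeps the total power of the amplitudes bounded.\\

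\noindent\textbf{Remark:} Suppose that $\sigma>0$ and that $\|s\|$ stays away from zero. Passing from $o(m_N)$ to $m_N\log N$ components lowers $N\log\|y_m\|^2$ by an amount of order $N$. A penalty of $O(\log N)$ per component increases by only $o(N)$. So the usual information criteria prefer a very large order, even when $p=1$. This is one possible reason for the difficulty with such criteria reported in \cite{mittal}, although an asymptotic theorem cannot settle the matter at $N=400$.

\subsection{The chirp-like model}

In the complex form of the chirp-like model, each component is either an elementary chirp or a sinusoid.

\begin{theorem}\label{like}
Suppose also that each $\gamma_j$ is a random variable with a fixed density. Then Theorem \ref{main} remains true when Step 1 maximizes over all $\chi_\beta$ and all $e_\xi$, and when $f$ in part (c) may contain components of both kinds.
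\end{theorem}
\textit{Proof.} See subsection B.3.

\subsection{Rational frequencies}

Some frequencies must be excluded from Theorem \ref{upper}. At the following ones, the method quickly fits part of the signal and then stalls until $m$ is of order $N$.

\begin{theorem}\label{rational}
Fix a reduced fraction $h/q$, where $q$ is a product of $\nu\ge1$ distinct odd primes. Let $y(t)=e(ht/q+\gamma t^2)$, with any $\gamma$. If $m\to\infty$ and $m=o(N)$, then $\|y_m\|^2\to1-2^{-\nu}$. On the other hand, $\|y_m\|^2\le e^{-m/N}\|y\|^2$ for all data $y$.
\end{theorem}
\textit{Proof.} See subsection B.3.

\section{Conclusion}\label{concl}

The elementary chirp model can represent ordinary chirps with far fewer components than observations, but not with a bounded number. For typical frequencies the sequential method needs the order $N^{1/2}(\log N)^{1/4}$, and no fit of bounded total power does better. We have not determined the shape of the residual curve when $m$ is a constant multiple of $m_N$. Our lower bound also does not cover joint least squares with arbitrarily large amplitudes that nearly cancel.

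\section*{Appendix A}

\subsection*{A.1 Preliminary results}

Put $L=\log N$, and let $\dist{x}$ be the distance from $x$ to the nearest integer. The letter $\ell$ denotes a prime, $\nu(q)$ is the number of distinct prime factors of $q$, and $\varphi$ is Euler's function. We write $(q,q')$ and $[q,q']$ for the gcd and lcm.

Since $\|a_N-W_N\|^2\to\int_0^1|a-W|^2$, it suffices to prove Theorems \ref{upper} and \ref{lower} with $a$ replaced by a fixed $W\in C_c^\infty(0,1)$. Implied constants may depend on $W$. We take $N$ large in terms of all fixed parameters. In this appendix $\omega$ is uniform on $[0,1)$.

Fractions are taken modulo one, and $q_v$ is the reduced denominator of the fraction $v$. Every fraction is uniquely a sum of \emph{components} whose denominators are powers of distinct primes. Changing the signs of some components gives an \emph{image} of $v$. The set $O(v)$ of all images contains $\pm v$ and has $k(q_v)$ elements. Here $k$ is multiplicative, $k(2)=1$, and $k(\ell^j)=2$ for all other prime powers. If $q_v\mid n$, the Chinese remainder theorem shows that each image is $uv$ for some $u$ with $u^2\equiv1\pmod n$. If $x\in O(v)$, then $nx\in O(nv)$ for every integer $n$.

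We use the divisor bound and the following form of Wirsing's theorem \cite{wirsing}. If $f$ is multiplicative, $0\le f\le1$, and $f(\ell)=\kappa+O(1/\ell)$ with $\kappa>0$, then
\begin{equation}\label{wirsing}
\sum_{n\le x}f(n)\sim\frac{x(\log x)^{\kappa-1}}{\Gamma(\kappa)}\prod_\ell\Big(1-\frac1\ell\Big)^{\kappa}\sum_{j\ge0}\frac{f(\ell^j)}{\ell^j}.
\end{equation}
In particular, $\sum_{n\le x}k(n)^{-b}\ll_b x(\log 2x)^{2^{-b}-1}$ for $b>0$.

\begin{lemma}\label{rigid}
If $r'/n$ is an image of $r/n$, and $r^2,r'^2<n$, then $r'=\pm r$.
\end{lemma}
\textit{Proof:} We have $r'^2\equiv r^2\pmod n$, and so $r'^2=r^2$. \hfill$\square$

\begin{lemma}\label{overlap}
The expected number of pairs of distinct fractions $x=h/q$ and $x'=h'/q'$ with $\dist{\omega-x}\le\rho$ and $\dist{\omega-x'}\le\rho'$ is at most $8\rho\rho'qq'$.
\end{lemma}
\textit{Proof:} The map $(x,x')\mapsto x-x'$ is $(q,q')$-to-one onto the multiples of $1/[q,q']$. So at most $2(\rho+\rho')qq'$ pairs have $0<\dist{x-x'}\le\rho+\rho'$. Each occurs with probability at most $2\min(\rho,\rho')$. \hfill$\square$

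\begin{lemma}\label{sieve}
For any finite family of frequencies $\xi_i$ and coefficients $c_i$,
\[
\Big\|\sum_ic_ie_{\xi_i}\Big\|^2\ll\sum_{\dist{\xi_i-\xi_j}\le1/N}|c_i||c_j| .
\]
\end{lemma}
\textit{Proof:} Majorize the indicator of $[1,N]$ by $K(t/N)$, where $K(x)=x^{-2}\sin^2(\pi x/2)$. Expand the square and apply Poisson summation, noting that $\widehat K$ is bounded and supported in $[-1/2,1/2]$. \hfill$\square$\\

For each $\beta$, Dirichlet's theorem lets us fix a representation
\[
\beta=\frac bn+\theta,\qquad (b,n)=1,\quad 1\le n\le N,\quad |\theta|\le\frac1{nN}.
\]
Put $H=n(1+N^2|\theta|)$, so that $n\le H\le2N$, and define
\[
\Delta(n,\xi)=\max\big(n,\,N\dist{n\xi}\big).
\]
Part (i) below is a form of the standard smoothed Weyl estimate; compare Bourgain \cite[Lemma 3.18]{bourgain}. Part (ii) says that an elementary chirp cannot tell a fraction from its images.

\begin{lemma}\label{weyl}
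(i) For every $\xi$, $\ |\langle W_Ne_\xi,\chi_\beta\rangle|\ll\max(H,\Delta(n,\xi))^{-1/2}$.

(ii) If $q_v\mid n$, $x\in O(v)$ and $|\delta|\le1/(2n)$, then
\[
|\langle W_N(e_{v+\delta}-e_{x+\delta}),\chi_\beta\rangle|\ll H^{3/2}N^{-2}.
\]
\end{lemma}
\textit{Proof:} Expand $e(-bt^2/n)$ in characters modulo $n$ and apply Poisson summation. This gives
\[
\langle W_Ne_\xi,\chi_\beta\rangle=\sum_{h\in\mathbb Z}\mathcal G(h)\,\mathcal I\big(N(\xi-h/n)\big),
\]
where
\[
\mathcal G(h)=\frac1n\sum_{t\bmod n}e\Big(\frac{ht-bt^2}n\Big),\qquad
\mathcal I(\lambda)=\int W(x)e(\lambda x-N^2\theta x^2)\,dx .
\]
The Gauss sum satisfies $|\mathcal G(h)|\le\sqrt{2/n}$. With $B=H/n$ we have
\[
\mathcal I(\lambda)\ll B^{-1/2}(1+|\lambda|/B)^{-2}.
\]
This follows from the second derivative test for $|\lambda|\le4B$, and from two integrations by parts otherwise. Hence the term $h$ is
\[
\ll H^{-1/2}(1+N|n\xi-h|/H)^{-2}.
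\]
Single out an integer $h$ nearest to $n\xi$. Its term is $\ll(H+N\dist{n\xi})^{-1/2}$. The others total $\ll H^{3/2}N^{-2}\ll N^{-1/2}$. Since $H,\Delta\le2N$, this proves (i).

For (ii), the singled out terms are $\mathcal G(nv)\mathcal I(N\delta)$ and $\mathcal G(unv)\mathcal I(N\delta)$, with $u^2\equiv1\pmod n$. The substitution $t\mapsto ut$ shows that they are equal. \hfill$\square$

\begin{lemma}\label{orbit}
Let $q=q_v$ be odd and squarefree, and put $G_v=\sum_{x\in O(v)}e_x$. Then $\varphi(q)\|G_v\|_{\A}\le q^{3/2}$.
\end{lemma}
\textit{Proof:} We have $G_v(t)=\prod_{\ell\mid q}2\cos(2\pi h_\ell t/\ell)$ with $\ell\nmid h_\ell$. Each factor equals $f(t^2)$, where $f$ is a function modulo $\ell$ that vanishes on the non-squares. Then
\[
\sum_{n\bmod\ell}|f(n)|^2=4+\tfrac12(2\ell-4)=\ell+2 .
\]
By Parseval and Cauchy--Schwarz, the moduli of the Fourier coefficients of $f$ sum to at most $\sqrt{\ell+2}$. So $\|G_v\|_{\A}^2\le\prod_{\ell\mid q}(\ell+2)$. Finally, $(1-1/\ell)^2(1+2/\ell)\le1$. \hfill$\square$

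\subsection*{A.2 Proof of Theorem \ref{upper}}

Put $Q=m_N$, and fix integers $z\ge3$ and $D\ge1$, to be chosen at the end. Let $\mathcal Q$ be the set of squarefree integers with no prime factor up to $z$. Define
\[
T(x)=\sum_{q\in\mathcal Q,\ q\le x}\frac q{k(q)},\qquad \mu=\frac{T(Q)}N .
\]
By \eqref{wirsing} and partial summation, $T(x)\sim c_zx^2(\log x)^{-1/2}$ with $c_z>0$. Hence $\mu\to\sqrt2\,c_z$. Comparing the Euler products in \eqref{wirsing} also gives
\begin{equation}\label{reduced}
\frac1{T(Q)}\sum_{q\in\mathcal Q,\ q\le Q}\frac{\varphi(q)}{k(q)}\ \longrightarrow\ \prod_{\ell>z}\frac{1+(1-1/\ell)/(2\ell)}{1+1/(2\ell)}\ \ge\ 1-\frac1z .
\end{equation}

Let $\V$ be the set of fractions $v$ with $q_v\in\mathcal Q$, $q_v\le Q$ and $\dist{\omega-v}\le D/N$. Write $\omega\equiv v+\delta_v$ with $|\delta_v|\le D/N$. Our approximation is
\[
F=W_N\sum_{v\in\V}c_v\,e_{\delta_v}G_v,\qquad c_v=\frac1{2D\mu\,k(q_v)} .
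\]

\noindent\textbf{Step 1: The norm $\|F\|_{\A}$.}
For $|\delta|\le D/N$, the function $x\mapsto W(\sqrt x)e(N\delta\sqrt x)$ has compact support in $(0,1)$, with derivatives bounded in terms of $W$ and $D$. Evaluate its Fourier series at $x=t^2/N^2$. This gives $\|W_Ne_\delta\|_{\A}\le C_D$. On average $\V$ contains $2D\varphi(q)/N$ fractions with denominator $q$. So Lemma \ref{orbit} gives
\begin{equation}\label{cost}
\E\|F\|_{\A}\le\frac{C_D}{N\mu}\sum_{q\in\mathcal Q,\ q\le Q}\frac{q^{3/2}}{k(q)}\le C_D\sqrt Q .
\end{equation}

Except on the event $\dist\omega\le D/N$, which we discard, we have $v\ne-v$ for all $v\in\V$. Separating the images $v$ and $-v$ from the others, we obtain
\begin{equation}\label{split}
F(t)=W_N(t)\big[S(0)\,e(\omega t)+S(2t/N)\,e(-\omega t)+X(t)\big],
\end{equation}
where
\[
S(\lambda)=\sum_{v\in\V}c_v\,e(\lambda N\delta_v),\qquad
X=\sum_{v\in\V}c_v\sum_{x\in O(v)\setminus\{\pm v\}}e_{x+\delta_v}.
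\]

\noindent\textbf{Step 2: The sum $S$.}
For $0\le\lambda\le2$ let $\Psi_\lambda(x)=(2D)^{-1}e(\lambda x)\mathbf 1_{\{|x|\le D\}}$, and put
\[
\tilde S(\lambda)=\sum_{q\in\mathcal Q,\ q\le Q}\frac1{\mu k(q)}\sum_{h\in\mathbb Z}\Psi_\lambda\big(N(\omega-h/q)\big).
\]
The terms with $(h,q)=1$ make up $S(\lambda)$. Thus $|\tilde S(\lambda)-S(\lambda)|\le\tilde S(0)-S(0)$, and the right side has mean at most $2/z$ by \eqref{reduced}.

As a function of $\omega$, the inner sum has $n$th Fourier coefficient $(q/N)\widehat\Psi_\lambda(n/N)$ if $q\mid n$, and zero otherwise. Therefore
\[
\E\tilde S(0)=1,\qquad \E\tilde S(\lambda)=\frac{\sin2\pi D\lambda}{2\pi D\lambda}.
\]
Since $\widehat\Psi_\lambda(x)\ll(1+|x|)^{-1}$, the sum of $|\widehat\Psi_\lambda(n/N)|^2$ over the nonzero multiples $n$ of $[q,q']$ is $\ll N/[q,q']$. Parseval's identity and \eqref{wirsing} now give
\[
\operatorname{Var}\tilde S(\lambda)\ll\frac1{\mu^2N}\sum_{\substack{q,q'\in\mathcal Q\\ q,q'\le Q}}\frac{(q,q')}{k(q)k(q')}
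\ll\frac{Q^2}{\mu^2N}\sum_{d\le Q}\frac1{d\,k(d)^2\log(2Q/d)} .
\]
The range $2^{j-1}\le d<2^j$ contributes $\ll j^{-3/4}$ to $\sum1/(d\,k(d)^2)$. So the last sum is $\ll L^{-3/4}\log L$. As $Q^2/N=L^{1/2}$, the variance tends to zero uniformly in $\lambda$. It follows that
\begin{equation}\label{Sbound}
\E|S(0)-1|+\E\Big(\frac1N\sum_{t\le N}|S(2t/N)|^2\Big)^{1/2}\ll\frac1z+\frac1{\sqrt D}+o(1).
\end{equation}

\noindent\textbf{Step 3: The remaining images.}
We apply Lemma \ref{sieve} to $X$. Distinct frequencies that come from the same $v$ are at least $1/Q$ apart. So the pairs with a common $v$ contribute at most $\sum_vc_v^2k(q_v)$, whose mean is at most $1/(2D\mu)$.

Now let $v\ne v'$ be in $\V$, with denominators $q,q'$, and put $d=(q,q')$. From $1/[q,q']\le2D/N$ we get
\[
d\le2DQ^2/N\le L,\qquad n:=[q,q']/d\ge N/(2DL).
\]
Suppose that $x\in O(v)$ and $x'\in O(v')$ give frequencies within $1/N$ of each other. Then $\dist{x-x'}\le3D/N$. The fractions $dv$ and $dv'$ have coprime denominators $q/d$ and $q'/d$. Hence $d(x-x')$ is an image of $d(v-v')$. Both can be written with denominator $n$ and with numerator of modulus at most $3Dnd/N\le L$. Lemma \ref{rigid} gives $d(x-x')=\pm d(v-v')$, and comparing components gives $dx=\pm dv$.

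If $d=1$, then $x=\pm v$, and such $x$ do not occur in $X$. If $d>1$, then $d>z$. In that case there are at most $2k(d)$ choices for $x$, and at most one $x'$ for each $x$. By Lemma \ref{overlap}, the mean contribution of the pairs $v\ne v'$ is at most
\[
\frac4{\mu^2N^2}\sum_{\substack{q,q'\in\mathcal Q,\ q,q'\le Q\\ z<d=(q,q')\le L}}\frac{qq'\,k(d)}{k(q)k(q')}
\le4\sum_{z<d\le L}\frac{d^2}{k(d)}\,\frac{T(Q/d)^2}{T(Q)^2}\ll\frac1z .
\]
Here we used that $T(Q/d)/T(Q)\sim d^{-2}$ uniformly for $d\le L$. Thus
\begin{equation}\label{Xbound}
\E\|X\|^2\ll\frac1{D\mu}+\frac1z .
\end{equation}

Choose $z$ large, and then $D$ large in terms of $c_z$. By \eqref{split}--\eqref{Xbound} and Markov's inequality, $\|F-W_Ne_\omega\|\le\eta$ with probability at least $1-\eta/2$. Markov's inequality applied to \eqref{cost} completes the proof. \hfill$\square$

\subsection*{A.3 Proof of Theorem \ref{lower}}

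Fix $c\in(0,1]$, to be chosen small, and put
\[
Q=c\,m_N,\qquad Y=\sqrt N\,L^3,\qquad R=L^4 .
\]
In this subsection, $\V$ is the set of all fractions $v$ with $q_v\le Q$ and $\dist{\omega-v}\le Q/(Nq_v)$. Write $\omega\equiv v+\delta_v$ as before, and put $k_v=k(q_v)$. For every $f\ge0$,
\begin{equation}\label{first}
\E\sum_{v\in\V}f(q_v)\le\frac{2Q}N\sum_{q\le Q}f(q),\qquad\text{where }\frac{Q^2}N=c^2L^{1/2}.
\end{equation}

The fractions in $\V$ are responsible for the peaks of $W_Ne_\omega$ that exceed order $Q^{-1/2}$. We shall cancel each of them by subtracting an average of its images. The images must be selected so that they create no new peaks. Put $Z_v=QL^{0.002}/k_v^2$. We \emph{reject} $x\in O(v)$ if either of the following holds:
\begin{enumerate}
\item[(R1)] $x-v$ or $x+v$ has denominator at most $R^2$;
\item[(R2)] $\Delta(n,x+\delta_v)\le Z_v$ for some $n\ge1$ with $q_v\nmid n$.
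\end{enumerate}
Let $O^*(v)$ be the set of images that are not rejected.

\begin{lemma}\label{enough}
With probability tending to one,
\begin{equation}\label{good}
|\V|\le L,\qquad\text{and}\qquad q_v\ge\sqrt N/L,\quad|O^*(v)|\ge k_v/4\quad\text{for all }v\in\V .
\end{equation}
\end{lemma}
\textit{Proof:} By \eqref{first}, $\E|\V|\le2L^{1/2}$, and the expected number of $v$ with $q_v<\sqrt N/L$ is at most $2L^{-3/4}$. This proves the first two claims.

Since $2^{-5/2}<0.177$, we have
\begin{equation}\label{moment}
\sum_{q\le Q}k(q)^{-5/2}\ll QL^{-0.823}.
\end{equation}
So the expected number of $v$ with $k_v<L^{0.128}$ is $\ll L^{0.32+0.5-0.823}=L^{-0.003}$. We may therefore assume that $k_v\ge L^{0.128}$ for all $v$.

Let $\nu_0(q)$ count the prime factors of $q$ up to $R^2$. An image rejected by (R1) agrees with $v$, or with $-v$, at all larger primes. There are at most $2^{\nu_0(q_v)+1}$ such images. We have
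\[
\sum_{q\le Q}2^{10\nu_0(q)}\le Q\prod_{\ell\le R^2}\Big(1+\frac{1023}\ell\Big)\ll Q(\log L)^{1023}.
\]
Hence the expected number of $v$ with $2^{\nu_0(q_v)}>L^{0.1}$ is $\ll L^{-1/2}(\log L)^{1023}$. So, with probability tending to one, (R1) rejects at most $2L^{0.1}\le k_v/4$ images of each $v$.

For (R2), fix $q\le Q$ and put $Z=QL^{0.002}/k(q)^2$. Let $\mathcal N_q$ be the union of the disjoint arcs of radius $Q/(Nq)$ around the fractions with reduced denominator $q$. Let $\mathcal B_q$ be the set of $\xi\in\mathcal N_q$ such that $\Delta(n,\xi)\le Z$ for some $n$ with $q\nmid n$. Such a $\xi$ is within $Z/(Nn)$ of a fraction $h/n$ other than the centre of its arc. Lemma \ref{overlap}, summed over $n\le Z$, shows that $\mathcal B_q$ has measure at most $8QZ^2/N^2$.

Each choice of signs $u$ gives a measure preserving map $v+\delta\mapsto uv+\delta$ of $\mathcal N_q$. The proportion $\pi_v$ of images rejected by (R2) is the average over $u$ of $\mathbf 1_{\mathcal B_q}(uv+\delta_v)$. Using $k^{-4}\le L^{-0.192}k^{-5/2}$ for $k\ge L^{0.128}$, and then \eqref{moment}, we obtain
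\[
\E\sum_{v:\,k_v\ge L^{0.128}}\pi_v\le\frac{8Q^3L^{0.004}}{N^2}\sum_{\substack{q\le Q\\k(q)\ge L^{0.128}}}k(q)^{-4}
\ll L^{1+0.004-0.192-0.823}=L^{-0.011}.
\]
So all $\pi_v\le1/2$ with probability tending to one, and the lemma follows. \hfill$\square$\\

We record two facts that hold under \eqref{good}. First, let $x\in O(v)$ and $\Delta(n,x+\delta_v)\le Y$. Then $\dist{nx}\le Y/N+YQ/(Nq_v)$, so that
\begin{equation}\label{small}
nx\equiv r/q_v\pmod1\qquad\text{for an integer }|r|\le2YQ/N\le R .
\end{equation}
Second, let $v_1=h_1/q_1$ and $v_2=h_2/q_2$ be distinct reduced fractions in $\V$. Then
\begin{equation}\label{pair}
h_1q_2-h_2q_1\equiv r\pmod{q_1q_2}\qquad\text{for an integer }0<|r|\le2Q^2/N\le R .
\end{equation}
In particular $(q_1,q_2)$ divides $r$, and $[q_1,q_2]\ge N/L^6>Y$.

\begin{lemma}\label{conic}
With probability tending to one, there is no $n$ such that
\[
\Delta(n,x_1+\delta_{v_1})\le Y\quad\text{and}\quad\Delta(n,x_2+\delta_{v_2})\le Y
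\]
for some distinct $v_1,v_2\in\V$ and some $x_i\in O^*(v_i)$.
\end{lemma}
\textit{Proof:} Assume \eqref{good}, and suppose that such a configuration exists. Write $v_i=h_i/q_i$ and $x_i=h_i'/q_i$, so that $h_i'^2\equiv h_i^2\pmod{q_i}$. By \eqref{small}, $nh_i'\equiv r_i\pmod{q_i}$ with $|r_i|\le R$. The $r_i$ are not both zero, since otherwise $[q_1,q_2]$ would divide $n\le Y$.

Let $r$ be as in \eqref{pair}. Then $r\equiv h_1q_2\pmod{q_1}$, and so $r^2n^2\equiv r_1^2q_2^2\pmod{q_1}$. Likewise $r^2n^2\equiv r_2^2q_1^2\pmod{q_2}$. Hence $r^2n^2-r_2^2q_1^2-r_1^2q_2^2$ is divisible by $[q_1,q_2]$. Multiplying by $r^2$, we obtain
\begin{equation}\label{form}
(r^2n)^2=K_1^2q_1^2+jq_1q_2+K_2^2q_2^2,\qquad K_1=rr_2,\quad K_2=rr_1,
\end{equation}
for an integer $j$. We have $|K_i|\le R^2$ and $|j|\le3R^4Y^2/(q_1q_2)\le3L^{24}$.

Suppose that $j=\pm2K_1K_2$. Then $rn=\pm r_2q_1\pm r_1q_2$. By symmetry we may assume that $r_1\ne0$. Reduce modulo $q_1$ and multiply by $h_1h_1'$. This gives $rr_1h_1\equiv\pm rr_1h_1'\pmod{q_1}$. So $x_1\mp v_1$ has denominator at most $|rr_1|\le R^2$, and $x_1$ was rejected by (R1). This is a contradiction.

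Therefore $j^2\ne4K_1^2K_2^2$. If $K_1\ne0$, then \eqref{form} becomes
\[
(2K_1^2q_1+jq_2)^2-(2K_1r^2n)^2=(j^2-4K_1^2K_2^2)\,q_2^2\ne0 .
\]
Factor the left side. For given $K_1,K_2,j$ and $q_2$, the divisor bound leaves $N^{o(1)}$ values of $q_1$. The case $K_2\ne0$ is symmetric. So $(q_1,q_2)$, regarded as an ordered pair, belongs to a set of $N^{1/2+o(1)}$ pairs that does not depend on $\omega$. By Lemma \ref{overlap}, each pair occurs as the denominators of two distinct members of $\V$ with probability at most $8Q^2/N^2$. The total probability is at most $N^{-1/2+o(1)}$. \hfill$\square$\\

\noindent\textit{Completion of the proof.} Assume the conclusions of Lemmas \ref{enough} and \ref{conic}, and define
\begin{equation}\label{g}
g=W_N\Big(e_\omega-\sum_{v\in\V}U_v\Big),\qquad U_v=\frac1{|O^*(v)|}\sum_{x\in O^*(v)}e_{x+\delta_v}.
\end{equation}

The frequencies in $\sum_vU_v$ are more than $1/N$ apart. This is clear within one $U_v$. If frequencies from $U_{v_1}$ and $U_{v_2}$ were within $1/N$, both would have $\Delta(q_{v_1},\cdot)\le2Q\le Y$, contrary to Lemma \ref{conic}. Lemma \ref{sieve} now gives
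\[
\|g-W_Ne_\omega\|^2\ll\sum_{v\in\V}\frac1{k_v}.
\]
By \eqref{first} and \eqref{wirsing}, the right side has mean $O(c^2)$. We fix $c$ so small that $\|g-W_Ne_\omega\|\le\eta$ outside an event of probability $\eta/2$.

It remains to prove that $|\langle g,\chi_\beta\rangle|\ll Q^{-1/2}$ for every $\beta$. Let $n$ and $H$ be attached to $\beta$ as in Lemma \ref{weyl}. The moduli of the coefficients in \eqref{g} sum to at most $1+L$, and
\begin{equation}\label{far}
(1+L)\,Y^{-1/2}\ll N^{-1/4}L^{-1/2}\le Q^{-1/2}.
\end{equation}
If $H>Y$, Lemma \ref{weyl}(i) finishes the proof. So let $n\le H\le Y$. By \eqref{pair}, at most one $v_0\in\V$ has $q_{v_0}\mid n$.

If there is such a $v_0$, then $n|\delta_{v_0}|\le YQL/N^{3/2}\le1/2$. Lemma \ref{weyl}(ii) gives
\[
\langle W_N(e_\omega-U_{v_0}),\chi_\beta\rangle\ll Y^{3/2}N^{-2}\le Q^{-1/2}.
\]
If there is none, then $\Delta(n,\omega)>Q$, for otherwise the fraction $h/n$ nearest to $\omega$ would be such a $v_0$. Lemma \ref{weyl}(i) then gives $\langle W_Ne_\omega,\chi_\beta\rangle\ll Q^{-1/2}$.

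In either case we are left with the $U_v$ for which $q_v\nmid n$. Their terms with $\Delta(n,x+\delta_v)>Y$ are covered by \eqref{far}. By Lemma \ref{conic}, all the other terms belong to a single $v$. Let $x$ be one of them, with $nx\equiv r/q_v$ as in \eqref{small}. Here $r\ne0$ and $(n,q_v)$ divides $r$. If $x'$ is another, then \eqref{small} and Lemma \ref{rigid} give $nx'=\pm nx$. Thus $x'$ agrees with $\pm x$ except at primes dividing $r$. The number of these terms is therefore at most $2^{\nu(|r|)+1}\le L^{o(1)}$. None of them was rejected by (R2), so Lemma \ref{weyl}(i) bounds their total by
\[
L^{o(1)}\cdot\frac4{k_v}\cdot Z_v^{-1/2}=L^{o(1)-0.001}\,Q^{-1/2}\ll Q^{-1/2}.
\]
This proves that $\|g\|_*^2\ll1/(c\,m_N)$. \hfill$\square$

\section*{Appendix B}

\subsection*{B.1 Two lemmas}

The first lemma is a standard type of estimate for matching pursuit; compare \cite{jones,devore}. Its proof works for any compact family of unit vectors that spans $\mathbb C^N$, in place of the $\chi_\beta$.

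\begin{lemma}\label{greedy}
Let $\|F\|_{\A}\le\Lambda$ with $\Lambda>0$, and let $\tau>0$. If $\tau\log(1+2m\tau/\Lambda^2)>2\|y\|^2$, then
\[
\|y_m\|^2\le\|y-F\|^2+2\tau .
\]
\end{lemma}
\textit{Proof:} Put $\alpha_j=|\hat A_j|=\|y_{j-1}\|_*$ and $B_j=\Lambda+\alpha_1+\dots+\alpha_j$. Suppose that $\alpha_{j+1}B_j\ge\tau$ for all $0\le j<m$. Then $B_m^2\ge\Lambda^2+2m\tau$, and \eqref{energy} gives
\[
\|y\|^2\ge\tau\sum_{j<m}\frac{\alpha_{j+1}}{B_j}\ge\tau\log\frac{B_m}\Lambda\ge\frac\tau2\log\Big(1+\frac{2m\tau}{\Lambda^2}\Big).
\]
This contradicts the hypothesis. So $\alpha_{j+1}B_j<\tau$ for some $j<m$. For this $j$,
\[
\|y_j\|^2=\langle y_j,y-F\rangle+\langle y_j,F-\hat s_j\rangle\le\tfrac12\|y_j\|^2+\tfrac12\|y-F\|^2+\tau .
\]
Since $\|y_m\|\le\|y_j\|$, the lemma follows. \hfill$\square$

\begin{lemma}\label{noiselemma}
Under Assumption \ref{noise}, both $\|\epsilon\|_*$ and $\max_\xi|\langle\epsilon,e_\xi\rangle|$ are $O_P(\sqrt{\log N/N})$.
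\end{lemma}
\textit{Proof:} By the fourth moment condition, $\max_{t\le N}|\epsilon(t)|\le N^{1/3}$ with probability tending to one. The variables truncated at this level have mean $O(1/N)$. Bernstein's inequality and a union bound prove the estimate on the grid of multiples of $N^{-3}$. Between grid points the truncated sums change by $O(N^{-2/3})$. \hfill$\square$

\subsection*{B.2 Proof of Theorem \ref{main}}

Fix $\eta>0$. Each $\omega_j$ has a fixed density, so sets of small measure have uniformly small probability. Apply Theorems \ref{upper} and \ref{lower} to each component of $s$, multiply the resulting signals by $\chi_{\gamma_j}$, and add. For large $N$, with probability at least $1-\eta$, we obtain $F$ and $g$ with
\begin{equation}\label{both}
\|s-F\|\le\eta,\quad\|s-g\|\le\eta,\quad\|F\|_{\A}^2\le Cm_N,\quad\|g\|_*^2\le C/m_N .
\end{equation}
Here $C$ does not depend on $N$. Note also that $\|\epsilon\|^2\to\sigma^2$ and $\|y\|=O_P(1)$.

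By \eqref{both}, every signal $f$ satisfies
\begin{equation}\label{corr}
|\langle s,f\rangle|\le\eta\|f\|+\sqrt{C/m_N}\,\|f\|_{\A}.
\end{equation}

In part (c) we have $\|f\|_{\A}\le\sqrt{mM}$. So, uniformly in $f$,
\[
\|s-f\|^2\ge\|s\|^2-2\eta\|f\|+\|f\|^2-o(1)\ge\|s\|^2-\eta^2-o(1).
\]
As $f=0$ is allowed and $\eta$ is arbitrary, this proves (c).

By \eqref{energy} and Lemma \ref{noiselemma}, $\langle\epsilon,\hat s_m\rangle\to0$ in probability whenever $m=o(N/\log N)$. In part (a), the inequality $\|y-\hat s_m\|\le\|y\|$, together with \eqref{energy} and \eqref{corr}, gives
\[
\|\hat s_m\|^2\le2\operatorname{Re}\langle y,\hat s_m\rangle\le2\eta\|\hat s_m\|+o_P(1).
\]
Hence $\|\hat s_m\|\to0$, and the statement about $\|y_m\|^2$ follows.

In part (b), apply Lemma \ref{greedy} with $\Lambda^2=Cm_N$ and $\tau=\eta$. Its hypothesis holds with probability tending to one, because $m/m_N\to\infty$. Thus $\|y_m\|^2\le(\|\epsilon\|+\eta)^2+2\eta$. Since $\eta$ is arbitrary,
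\[
\|y_m\|^2\le\|\epsilon\|^2+o_P(1).
\]
Moreover $|\langle\epsilon,s\rangle|\le\eta\|\epsilon\|+\|\epsilon\|_*\|F\|_{\A}$, which shows that $\langle\epsilon,s\rangle\to0$. Therefore
\[
\|s-\hat s_m\|^2=\|y_m\|^2-\|\epsilon\|^2-2\operatorname{Re}\langle\epsilon,s-\hat s_m\rangle\le o_P(1).
\]
It follows also that $\|y_m\|^2\to\sigma^2$. The upper restriction on $m$ was used only for $\langle\epsilon,\hat s_m\rangle$, which vanishes when $\sigma=0$. \hfill$\square$

\subsection*{B.3 Proofs of Theorems \ref{like} and \ref{rational}}

\textit{Proof of Theorem \ref{like}:} Define $\|\cdot\|_{\A}$ and $\|\cdot\|_*$ using both the $\chi_\beta$ and the $e_\xi$. The first norm can only decrease. The inequalities \eqref{energy} and Lemmas \ref{greedy} and \ref{noiselemma} still apply. So we only need to check the last bound in \eqref{both} against sinusoids.

Let $H$ be attached to $\beta=-\gamma_j$ as in Lemma \ref{weyl}. The rates with $H\le N^{2/3}$ form a set of measure at most $2N^{-2/3}$ modulo one. Hence $H>N^{2/3}$ with probability tending to one. For the signal $g$ in \eqref{g}, Lemma \ref{weyl}(i) then gives
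\[
\max_\xi|\langle g\chi_{\gamma_j},e_\xi\rangle|\ll(1+L)N^{-1/3}=o(m_N^{-1/2}).
\]
The proof in B.2 now applies without change. \hfill$\square$\\

\noindent\textit{Proof of Theorem \ref{rational}:} Multiplying by $\chi_{-\gamma}$ only shifts the fitted rates, so we may take $\gamma=0$. Put $v=h/q$, $F=2^{-\nu}G_v$ and $\psi=y-F$. Then $\|\psi\|^2\to1-2^{-\nu}$ and $\langle\psi,F\rangle\to0$. By Lemma \ref{orbit}, $\|F\|_{\A}$ is bounded. So Lemma \ref{greedy} gives $\limsup\|y_m\|^2\le1-2^{-\nu}$ as soon as $m\to\infty$.

We claim that $\|W_N\psi\|_*\ll_qN^{-1/2}$ for each $W\in C_c^\infty(0,1)$. This is the kind of uniform bound known for certain theta sums with rational parameters; see Cellarosi and Osman \cite{cellarosi}. Let $n$ be attached to $\beta$ as in Lemma \ref{weyl}. If $q\mid n$, use part (ii) of that lemma with $\delta=0$, and recall that $H\le2N$. If $q\nmid n$, then $\Delta(n,x)\ge N/q$ for every $x\in O(v)$, and part (i) applies. This proves the claim.

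Since $\|\hat s_m\|\le2$ and $\|\hat s_m\|_{\A}\le\sqrt m$, we obtain
\[
|\langle\psi,\hat s_m\rangle|\le2\|(1-W_N)\psi\|+O_{q,W}(\sqrt{m/N}).
\]
We may take $W$ arbitrarily close to $1$ in $L^2[0,1]$. So $\langle\psi,\hat s_m\rangle\to0$ when $m=o(N)$, and
\[
\|y_m\|^2=\|\psi\|^2+\|F-\hat s_m\|^2+o(1)\ge1-2^{-\nu}-o(1).
\]

Finally, for any data, $\|y_j\|_*^2\ge\int_0^1|\langle y_j,\chi_\beta\rangle|^2\,d\beta=\|y_j\|^2/N$. Thus each step multiplies $\|y_j\|^2$ by at most $1-1/N$. \hfill$\square$

\end{document}
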